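# The exact rate of policy evaluation by regression: Non-convexity squares the Krylov complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a policy can be evaluated by repeated regression when the only assumption on the function class is that it contains the value function. Suppose that the numerical range of the transition operator lies in a convex region, and let $\beta$ be the convergence factor of Krylov methods with exact Bellman updates for that region. We give an algorithm that uses one regression per round and converges with factor $\varrho=2\beta/(1+\beta^2)$. It requires neither reversibility, nor convexity of the class, nor Bellman completeness. For regions closed under multiplication, we prove that no method built from supervised fits has a smaller factor, even with arbitrary losses and any number of fits per round. The optimal factor is therefore the discount $\gamma$ for reversible chains, and $2\gamma/(1+\gamma^2)$ for general chains. The number of rounds grows as $H$ and $H^2$ in the horizon $H$, the squares of the Krylov complexities. Super-linear convergence can be impossible even on a chain for which a Krylov method terminates in two steps.

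## 1 Introduction

In a large state space, the value function of a policy is usually computed through a sequence of regressions. Each round builds labels from observed transitions and earlier fits, and passes them to a routine such as a tree ensemble or a neural network. These fits dominate the cost, so it is natural to ask how many are needed.

Fitted value iteration (FVI) imitates an iteration that contracts by the discount factor $\gamma$ [MS08]. Krylov methods can be much faster, and they have long been connected to the construction of features from Bellman residuals [PPLL07, Pet07]. Xia and Wainwright [XW22] brought this idea to general state spaces with Krylov–Bellman boosting (KBB), and observed super-linear convergence in experiments. Their end-to-end guarantee assumes a reversible chain and a convex class. It is informative when every Bellman residual lies close to the class, which is a form of Bellman completeness. They left non-reversible chains as an open problem.

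These conditions are restrictive. Most controlled systems are not reversible, and trees or networks of a given size do not form a convex set. Completeness can be lost by enlarging the class. The basic assumption of supervised learning is only *realizability*, meaning that the class contains the function to be estimated. This paper asks how much of the Krylov speed-up survives under realizability alone.

### 1.1 Our contributions

Let $\Omega$ be a convex region containing the numerical range of the transition operator, and let $\beta$ be its Krylov factor (Section 2.3). The answer is given by

$$
\varrho=\frac{2\beta}{1+\beta^2},\qquad\text{or equivalently}\qquad \frac{1+\varrho}{1-\varrho}=\Big(\frac{1+\beta}{1-\beta}\Big)^2. \tag{1}
$$

Theorem 1 shows that an explicit algorithm has error $O(\varrho^t)$ after $t$ regressions, for every realizable class. Theorem 2 shows that this is optimal when $\Omega$ is closed under multiplication: on one fixed instance, every supervised method has relative error at least $\varrho^t/\sqrt2$ after $t$ rounds. This covers reversible chains, general chains, and a continuum of classes between them. Two complements treat sampling error (Theorem 3) and regression on time-reversed transitions (Proposition 1).

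Without completeness, convergence of on-policy methods is classical for linear classes [TV97]. Van der Laan and Kallus [vdLK26] analyze fitted evaluation over closed convex classes, and note that non-convex classes fall outside their argument. Non-linear temporal difference learning can diverge [TV97]. Its convergence results rely on reversibility or on the geometry of the parameterization [Oll18, BB20, CYLW19]. Lower bounds for value iteration [GG23, LR23] concern exact Bellman updates under a span condition, and are linear in the horizon at most. In optimization, guarantees for projected gradient descent over non-convex sets restrict the condition number [ORS18, LB20].

Several ingredients are borrowed. Conformal maps are a standard tool for designing linear iterations [Eie93, DTT98], and the positivity that we derive from convexity underlies work on numerical ranges [DD99]. Treating part of an algorithm as a sector-bounded non-linearity, and designing the rest by analytic interpolation, are ideas from robust control [LRP16, UPS23]. Special cases of our algorithm resemble error feedback [SCJ18] and relaxed greedy approximation [Jon92, DRZ12]. Our hard instance reveals one function per round, in the tradition of [NY83]. Finally, relation (1) also links conjugate gradients to steepest descent, and Knyazev and Lashuk [KL07] showed that variable preconditioning can reduce the former to the latter. To our knowledge, both bounds for regression over general classes are new.

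### 1.2 A preview

Standard methods can fail under realizability. Take a chain that never moves, a discount $\gamma>1/2$, and the class $\{0,\pm V^*\}$. Started from zero, FVI and KBB regress on $\pm(1-\gamma)V^*$. The best fit is zero, so neither makes progress.

For reversible chains, one extra term repairs FVI. Let $\mathcal T$ be the Bellman operator and let $f_t$ be the least-squares fit to the target $y_t$. With a suitable initialization, set

$$
y_t=\mathcal Tf_{t-1}+\gamma^2\,(y_{t-2}-f_{t-2}). \tag{2}
$$

The new term is the part of the target that was left unfitted two rounds earlier. This iteration converges with factor $\gamma$ for every realizable class, and no supervised method has a better worst-case factor.

The table gives the general picture. Here $H=(1+\gamma)/(1-\gamma)$, and round counts omit the factor $\log(1/\varepsilon)$.

| Chains | Rounds with exact updates | Rounds with an arbitrary class | Optimal factor $\varrho$ |
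|---|---|---|---|
| Reversible | $H^{1/2}$ | $H$ | $\gamma$ |
| Sector angle $\theta$ | $H^{\pi/(2\pi-2\theta)}$ | $H^{\pi/(\pi-\theta)}$ | equation (11) |
| General | $H$ | $H^2$ | $2\gamma/(1+\gamma^2)$ |

### 1.3 Paper organization and notation

Section 2 gives background. Section 3 presents the algorithm and the main results, and Section 4 works out examples. Proofs are in Section 5, followed by a discussion in Section 6.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $P^*$ for the adjoint of $P$. Complex inner products are linear in the first argument. The letter $C$ denotes a universal constant whose value may vary.

## 2 Background

### 2.1 Markov reward processes

Consider a Markov chain with stationary distribution $\mu$, a reward $r\in L^2(\mu)$, and a discount $\gamma\in(0,1)$. As in [XW22], an observation is a triple $(X,r(X),X')$, where $X\sim\mu$ and $X'$ is the next state.

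The transition operator $Pf(x)=\mathbb E[f(X')\mid X=x]$ has norm one on $L^2(\mu)$. Hence the Bellman operator $\mathcal Tf=r+\gamma Pf$ is a $\gamma$-contraction. Its fixed point is the value function $V^*$.

### 2.2 Regression over a general class

A label $Y_t$ computed from an observation has the regression function $y_t=\mathbb E[Y_t\mid X]$, which we call the *target*. Population least squares over a class $\mathcal F$ returns a point $f_t\in\mathcal F$ nearest to $y_t$. We use only the following property of the fit, with a parameter $\nu\in[-1,1)$.

**Assumption Reg($\nu$).** In every round $t\geq 1$,

$$
\|f_t-y_t\|^2\le\|V^*-y_t\|^2+\nu\|f_t-V^*\|^2 .
$$

The main case is $\nu=0$. It holds for least squares over any class containing $V^*$, and for any other routine that fits the target as well as $V^*$ does. Least squares over a closed convex class containing $V^*$ satisfies Reg($-1$). Positive values of $\nu$ will absorb sampling error.

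Expanding the squares shows that Reg($\nu$) is equivalent to

$$
\|f_t-V^*\|^2\le k\,\langle y_t-V^*,f_t-V^*\rangle,\qquad k:=\frac2{1-\nu}. \tag{3}
$$

### 2.3 Krylov methods and the numerical range

The *numerical range* $W(P)$ is the set of values $\langle Pf,f\rangle$ over complex-valued $f$ of unit norm. It contains $1$ and lies in the closed unit disc. It lies in $[-1,1]$ exactly when the chain is reversible.

A *region* is a compact convex subset $\Omega$ of the closed unit disc that is symmetric about the real axis and contains $1$ and at least one other point. Let $\psi$ be the conformal map from $\{|w|>1\}$ onto the complement of $\Omega$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. It has real Laurent coefficients and extends continuously to the unit circle. The *Krylov factor* is the number $\beta\in(0,1)$ such that

$$
\psi(1/\beta)=1/\gamma .
$$

It is the best asymptotic factor that Krylov methods can guarantee for the equation $(I-\gamma P)V=r$ over operators with $W(P)\subseteq\Omega$ [Eie93, DTT98].

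## 3 Faber–Bellman boosting and its guarantees

### 3.1 Faber–Bellman boosting

Each target in our algorithm is an affine combination of earlier fits and their Bellman updates. The weights depend only on $(\Omega,\gamma,\nu)$. Define $b\in[0,1)$ and $\varrho_\nu$ by

$$
\frac{b}{1-b^2}=(k-1)\frac{\beta}{1-\beta^2},\qquad \varrho_\nu=\frac{\beta+b}{1+b\beta}. \tag{4}
$$

For $\nu=0$ we get $b=\beta$ and $\varrho_0=\varrho$. For $\nu=-1$ we get $b=0$ and $\varrho_{-1}=\beta$.

For $|\zeta|<1$ and $z\in\mathbb C$, let

$$
G(\zeta,z)=\frac{\zeta\,\big(\psi(1/\zeta)-z\big)}{\psi'(1/\zeta)} .
$$

This is the reciprocal of the generating function of the Faber polynomials of $\Omega$, and $G(0,z)=1$. For $|\omega|<1$, put $\zeta=(\omega-b)/(1-b\omega)$ and

$$
N(\omega,z)=\frac{(\zeta+b)(\zeta^{-1}+b)\,G(\zeta,z)-b\,(\zeta^{-1}-\zeta)}{1-b^2}. \tag{5}
$$

The singularity at $\zeta=0$ is removable, so $N$ is analytic in $\omega$ and affine in $z$. The points $\omega=0$ and $\omega=\varrho_\nu$ correspond to $\zeta=-b$ and $\zeta=\beta$. Since $G(\beta,1/\gamma)=0$, we find that

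$$
N(0,z)=1\qquad\text{and}\qquad N(\varrho_\nu,1/\gamma)=1-k .
$$

We can therefore define real weights by the expansion

$$
\frac{1-N(\varrho_\nu x,z)}{k}=\sum_{j\ge1}(a_j+c_j\gamma z)\,x^j . \tag{6}
$$

The series converges for $|x|<1/\varrho_\nu$. Thus the weights are absolutely summable, and $\sum_j(a_j+c_j)=1$.

> **Algorithm FBB (Faber–Bellman boosting).** Choose $f_0$, and put $f_s=f_0$ for $s<0$. For $t=1,2,\dots$, obtain $f_t$ by regressing on $X$ the label
> $$
> Y_t=\sum_{j\ge1}\Big\{a_jf_{t-j}(X)+c_j\big[r(X)+\gamma f_{t-j}(X')\big]\Big\}.
> $$

The terms with $j\ge t$ all involve $f_0$ and can be collected. The target is $y_t=\sum_j(a_jf_{t-j}+c_j\mathcal Tf_{t-j})$.

When nothing is known about the chain, we take $\Omega$ to be the unit disc. For $\nu=0$, the algorithm is then the following recursion, up to initialization (Section 4.2). With $\alpha=(1-\gamma^2)/(1+\gamma^2)$ and $g_0=h_0=f_0$, set

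$$
h_t=(1-\alpha)h_{t-1}+\alpha\mathcal Tg_{t-1},\qquad
y_t=g_{t-1}+\frac{h_t-g_{t-1}}{\alpha},\qquad
g_t=(1-\alpha)g_{t-1}+\alpha f_t . \tag{7}
$$

Here $g_t$ is a boosted ensemble with shrinkage $\alpha$. In an implementation, $h_t$ is a running average of the labels attached to each transition.

### 3.2 Convergence guarantees

**Theorem 1 (Upper bound).**

*(a) Let $\Omega$ be a region with $W(P)\subseteq\Omega$. Under Reg($\nu$), Algorithm FBB satisfies*

$$
\|f_t-V^*\|\le\frac{2\varrho_\nu^{\,t}}{1-\varrho_\nu}\,\|f_0-V^*\|\qquad\text{for all }t\ge1 .
$$

*(b) Let $\mathcal T$ be any map, possibly non-linear, such that $\|\mathcal Tf-V^*\|\le\gamma\|f-V^*\|$ for all $f$. Under Reg($0$), recursion (7) satisfies*

$$
\|g_t-V^*\|\le\sqrt2\,\Big(\frac{2\gamma}{1+\gamma^2}\Big)^t\|f_0-V^*\| .
$$

See Section 5.1 for the proof.

There is no error floor, although the class may approximate the targets and the Bellman residuals poorly. In part (a), the estimate is the last fit, so it is a single member of the class. Part (b) covers every stationary chain. It also covers optimal stopping [TV99] and, with $\sqrt\gamma$ in place of $\gamma$, regression under a discounted occupancy measure [vdLK26].

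**Some intuition:** Under Reg($0$), the regression error $f_t-y_t$ can be as large as the error $y_t-V^*$ that we are trying to remove. It cannot be treated as a small perturbation. Instead, we add up the inequalities (3) over all rounds, with weights $\varrho^{-2t}$. The function $N$ is built so that the sum is a positive semidefinite quadratic form in the errors. Since $N$ is affine in $z$, its positivity needs to be checked only on the numerical range.

### 3.3 Lower bounds and consequences for KBB

A *supervised method* keeps a list of functions, which initially contains only the zero function. Let $O$ be the random vector formed by $r(X)$ and by the values $f(X)$ and $f(X')$ of all listed functions.

- In each round, the method submits any finite number of *queries*. A query is a criterion that depends on a candidate $f$ only through the joint law of $(f(X),O)$.
- Each query is answered by an exact minimizer over $\mathcal F$. The answers join the list at the end of the round.
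- After $t$ rounds, the estimate $\widehat V(x)$ is any measurable function of the values of the listed functions at $x$.

Every risk $\mathbb E\,\ell(f(X),O)$ is a query. This includes weighted least squares, quantile losses and classification losses, with non-linear labels. The method may be randomized, and it may choose its queries and output map with full knowledge of the instance. In particular, exact least-squares temporal difference solutions over the listed functions are free. The population versions of FVI, KBB and FBB are all supervised methods.

**Theorem 2 (Lower bound).** *Let $\Omega$ be a region that is closed under multiplication, and let $\varrho$ be given by (1).*

*(a) There are a Markov reward process with $W(P)\subseteq\Omega$ and $V^*\neq0$, a countable class $\mathcal F\ni V^*$, and a fixed rule for breaking ties, such that every supervised method satisfies*

$$
\|\widehat V-V^*\|\ge\frac{\varrho^{\,t}}{\sqrt2}\,\|V^*\|\qquad\text{after $t$ rounds, for every }t .
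$$

*(b) Let $0<\varrho'<\varrho$. For methods whose queries are ordinary least-squares risks, there is an instance on which the bound holds with $\varrho'$ in place of $\varrho$, however ties are broken.*

*(c) When $\Omega=[-1,1]$, the chain in (a) and (b) can be chosen so that $P^2=I$.*

See Section 5.2 for the proof. We also show there that part (a) loses only a factor $\beta$ if the reward function is known and is added to the list.

Let $\mathcal E_t(\Omega)$ be the minimax value of $\|\widehat V-V^*\|/\|V^*\|$ for $t$-round supervised methods. The worst case is over processes with $W(P)\subseteq\Omega$, compact classes containing $V^*$, and rules for breaking ties. The class in Theorem 2 is compact, so the two theorems combine as follows.

**Corollary 1 (Exact rate).** *For every region closed under multiplication,*

$$
\frac{\varrho^{\,t}}{\sqrt2}\le\mathcal E_t(\Omega)\le\frac{2\varrho^{\,t}}{1-\varrho},\qquad\text{and hence}\qquad\lim_{t\to\infty}\mathcal E_t(\Omega)^{1/t}=\frac{2\beta}{1+\beta^2}.
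$$

*For the class of all stationary chains, the upper bound improves to $\sqrt2\,\varrho^{\,t}$. The minimax error is then determined within a factor of two for every $t$ and $\gamma$.*

Thus parallel fits, other losses and adaptively chosen coefficients do not improve the worst-case factor over one least-squares fit per round with fixed weights.

Part (c) of Theorem 2 bears directly on KBB. If $P^2=I$, then $V^*=(r+\gamma Pr)/(1-\gamma^2)$, and KBB with exact residuals terminates in two steps. Yet no supervised method converges faster than $\gamma^t$ on this instance. A favorable spectrum and a realizable class therefore do not suffice for super-linear convergence. Some further condition, such as the accurate fitting of residuals in [XW22], is necessary.

### 3.4 Sampling error and misspecification

Tuning the algorithm with $\nu>0$ makes it robust. We state the result for finite classes. Let $\Lambda=\sum_j(|a_j|+|c_j|)$, and let $\bar f_t$ be the average of $f_1,\dots,f_t$ in which $f_s$ has weight proportional to $\varrho_\nu^{-2s}$.

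**Theorem 3 (End-to-end guarantee).** *Suppose that $W(P)\subseteq\Omega$, and that $r$ and all members of a finite class $\mathcal F$ are bounded by $M$. Run FBB with $\nu\in(0,1)$ and $f_0\in\mathcal F$. In every round, use empirical least squares on the same $n$ independent observations. With probability at least $1-\delta$, for all $t\ge1$,*

$$
\|\bar f_t-V^*\|^2\le\frac{CM^2\varrho_\nu^{2t}}{\nu(1-\varrho_\nu)^2}+\frac{C\Lambda^2}{\nu^2}\Big\{\min_{f\in\mathcal F}\|f-V^*\|^2+\frac{M^2\log(2|\mathcal F|/\delta)}{n}\Big\}.
$$

See Section 5.3 for the proof.

The loss in speed is small. Write $\chi(x)=(1+x)/(1-x)$. Equation (4) says that $\chi(b)-\chi(b)^{-1}=(k-1)\big(\chi(\beta)-\chi(\beta)^{-1}\big)$. For $\nu\ge0$, it follows that

$$
\chi(b)\le\frac{1+\nu}{1-\nu}\,\chi(\beta),\qquad \chi(\varrho_\nu)=\chi(b)\chi(\beta)\le\frac{1+\nu}{1-\nu}\,\chi(\varrho). \tag{8}
$$

## 4 Examples

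### 4.1 Reversible chains

For $\Omega=[-1,1]$ we have $\psi(w)=(w+w^{-1})/2$. Hence $(\beta+\beta^{-1})/2=1/\gamma$, which means that $\varrho=\gamma$. Substitution in (5) gives

$$
N(\omega,z)=\frac{1-2z\omega+\omega^2}{1-\omega^2}. \tag{9}
$$

For $\nu=0$, Algorithm FBB is recursion (2), started from $f_{-1}=f_0$ and

$$
y_0=y_{-1}=f_0+\frac{\mathcal Tf_0-f_0}{1-\gamma^2}.
$$

For $\nu\ge0$, equations (8) and (9) give $\Lambda\le\frac{1}{\gamma(1-\varrho_\nu)}\le\frac{1+\nu}{1-\nu}\cdot\frac H\gamma$.

### 4.2 General chains

For the unit disc we have $\psi(w)=w$ and $\beta=\gamma$, and

$$
N(\omega,z)=1+\frac{2b\omega}{1-b\omega}-\frac{(1-b^2)\,z\,\omega}{(1-b\omega)^2}. \tag{10}
$$

For $\nu=0$ we have $b\varrho=1-\alpha$. The two fractions then produce the single average $g_t$ and the double average $h_t$ in (7). For $\nu\ge0$, the signs $a_j\le0\le c_j$ give

$$
\Lambda=1+2\sum_j|a_j|\le\chi(b)\le\frac{1+\nu}{1-\nu}\,H .
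$$

### 4.3 Sectorial chains

For $\theta\in[0,\pi/2]$, let $\Omega_\theta$ be the closure of the set where $|\arg\frac{1-z}{1+z}|\le\theta$. This lens grows from $[-1,1]$ to the unit disc, so $\theta$ measures the departure from reversibility.

Each lens is closed under multiplication. This is clear for the disc. For $\theta<\pi/2$, the variable $s=\frac{1-z}{1+z}$ ranges over a sector that is closed under sums and reciprocals. The product $z_1z_2$ corresponds to

$$
s^{-1}=(s_1+s_2)^{-1}+(s_1^{-1}+s_2^{-1})^{-1},
$$

so it stays in the lens.

The conformal map is given by $\frac{\psi-1}{\psi+1}=\big(\frac{w-1}{w+1}\big)^{2-2\theta/\pi}$. Consequently,

$$
\frac{1+\varrho}{1-\varrho}=H^{\pi/(\pi-\theta)} . \tag{11}
$$

For $\gamma\ge1/2$ and $\varepsilon\le1/H$, Corollary 1 shows that relative error $\varepsilon$ takes $\Theta\big(H^{\pi/(\pi-\theta)}\log(1/\varepsilon)\big)$ rounds. Any fixed angle $\theta>0$ thus raises the exponent of the horizon.

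This increase can be avoided by also regressing backward in time. For each observation, toss a fair coin and use one of the input–label pairs

$$
\big(X,\ \phi_0(X)+2\eta r(X)+2\phi_1(X')\big)\qquad\text{or}\qquad\big(X',\ \phi_0(X')+2\phi_2(X)\big).
$$

The input has law $\mu$, and the target is $\eta r+\phi_0+P\phi_1+P^*\phi_2$. We call this a *two-sided regression*.

**Proposition 1 (Time reversal).** *Let $0<\theta<\pi/2$ and $W(P)\subseteq\Omega_\theta$. Under Reg($0$), there is an algorithm with one two-sided regression per round that satisfies the bound of Theorem 1(a) with a factor $\tilde\varrho$ such that $1-\tilde\varrho^{\,2}\ge\cos^2\theta/H$.*

See Section 5.4 for the proof. For fixed $\theta$, time reversal reduces the complexity from $H^{\pi/(\pi-\theta)}$ to $O(H)$. It does not improve the factor for the interval or the disc, as shown at the end of Section 5.2.

## 5 Proofs

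### 5.1 Proof of Theorem 1

In the proof of part (a), we write $\varrho$ for $\varrho_\nu$. We need two lemmas.

**Lemma 1.** *For $z\in\Omega$ and $|\omega|<1$, we have $\operatorname{Re}N(\omega,z)\ge0$.*

Define the operators $K_j=k\varrho^{-j}(a_jI+c_j\gamma P)$. By (6), we have $N(\omega,P)=I-\sum_jK_j\omega^j$. For a sequence $x=(x_s)_{s\in\mathbb Z}$ in $L^2(\mu)$, set

$$
\mathcal S(x)=\sum_s\|x_s\|^2-\sum_{s<s'}\langle K_{s'-s}\,x_s,\,x_{s'}\rangle .
$$

**Lemma 2.** *If $\sum_s\|x_s\|<\infty$, then $0\le\mathcal S(x)\le\big(\sum_s\|x_s\|\big)^2$.*

The lemmas are proved in Section 5.5.

**Proof of part (a).** Let $e_t=f_t-V^*$ and $u_t=y_t-V^*$. The weights sum to one and $\mathcal TV^*=V^*$, so

$$
u_t=\sum_{j\ge1}(a_jI+c_j\gamma P)\,e_{t-j},\qquad\text{that is,}\qquad k\varrho^{-t}u_t=\sum_{s<t}K_{t-s}\,\varrho^{-s}e_s . \tag{12}
$$

Let $S_t$ be the value of $\mathcal S$ at the sequence equal to $\varrho^{-s}e_s$ for $s\le t$ and zero afterwards. Since $e_s=e_0$ for $s\le0$, Lemma 2 gives $S_0\le\|e_0\|^2/(1-\varrho)^2$. By (12),

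$$
S_t-S_{t-1}=\varrho^{-2t}\big\{\|e_t\|^2-k\langle u_t,e_t\rangle\big\}. \tag{13}
$$

This is non-positive by (3), so $S_{t-1}\le S_0$ for every $t\geq1$.

Now replace the last entry $\varrho^{-t}e_t$ of the sequence by $\frac k2\varrho^{-t}u_t$. The same computation, together with $\mathcal S\ge0$, gives

$$
0\le S_{t-1}-\tfrac{k^2}{4}\varrho^{-2t}\|u_t\|^2 .
$$

Finally, (3) and the Cauchy–Schwarz inequality give $\|e_t\|\le k\|u_t\|$. Therefore $\|e_t\|\le2\varrho^t\sqrt{S_0}$, which is the claim.

**Proof of part (b).** Put $\lambda=1-\alpha$, and define

$$
x_t=h_t-V^*,\qquad p_t=h_t-g_t,\qquad \tau=\mathcal Tg_{t-1}-V^* .
$$

Then $\|\tau\|\le\gamma\|x_{t-1}-p_{t-1}\|$. Recursion (7) gives

$$
x_t=\lambda x_{t-1}+\alpha\tau,\qquad \alpha(y_t-f_t)=p_t,\qquad \alpha(y_t-V^*)=\lambda p_{t-1}+\alpha\tau .
$$

Thus Reg($0$) states that $\|p_t\|\le\|\lambda p_{t-1}+\alpha\tau\|$. Let $A=\|x_{t-1}+p_{t-1}\|$ and $D=\|x_{t-1}-p_{t-1}\|$. By the parallelogram law,

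$$
2\big(\|x_t\|^2+\|p_t\|^2\big)\le(\lambda A+2\alpha\gamma D)^2+\lambda^2D^2 .
$$

The matrix $\begin{pmatrix}\lambda&2\alpha\gamma\\0&\lambda\end{pmatrix}$ has norm

$$
\alpha\gamma+\sqrt{\alpha^2\gamma^2+\lambda^2}=\alpha\gamma+\gamma=\frac{2\gamma}{1+\gamma^2}.
$$

Also $A^2+D^2=2(\|x_{t-1}\|^2+\|p_{t-1}\|^2)$. Hence $(\|x_t\|^2+\|p_t\|^2)^{1/2}$ contracts by $2\gamma/(1+\gamma^2)$ in each round. Its initial value is $\|f_0-V^*\|$, and $g_t-V^*=x_t-p_t$. ∎

### 5.2 Proof of Theorem 2

We construct functions $f_0,f_1,\ldots$ such that, given the first few, all later ones look exactly like $V^*$. Fix $b\in(0,\beta]$, and write $\varrho=(\beta+b)/(1+b\beta)$ throughout this proof. Part (a) uses $b=\beta$. Part (b) uses $b<\beta$, chosen so that this factor is at least $\varrho'$.

**Step 1: A Hilbert space construction.** Let $\mathbb H$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients, under normalized arc length. Let $L$ be multiplication by $\psi$. It is a normal contraction with spectrum in $\Omega$. Define

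$$
v(w)=\frac1{(1+bw)(1-\beta w)},\qquad B(w)=\frac{w+b}{1+bw}.
$$

Then $|B|=1$ on the circle and $B(\beta)=\varrho$.

Call $g\in\mathbb H$ *admissible* if $w\,g(1/w)$ is analytic in the open disc and continuous on its closure. The functions $1$, $w$ and $\psi$ are admissible. For admissible $g$, for $h\in\mathbb H$ analytic on the closed disc, and for $j\ge1$,

$$
\langle gv,B^jh\rangle=\frac1{2\pi i}\oint\frac{w\,g(1/w)\,B(w)^j\,h(w)}{(w+b)(w-\beta)}\,dw=\frac{\beta}{\beta+b}\,g(1/\beta)\,\varrho^j\,h(\beta). \tag{14}
$$

Indeed, the zero of $B$ cancels the pole at $-b$, which leaves only the residue at $\beta$. In the integral for $\|v\|^2$ both poles contribute, and we obtain $\|v\|^2=m+m'$ with

$$
m=\frac{\beta}{(\beta+b)(1+b\beta)(1-\beta^2)},\qquad m'=\frac{b}{(\beta+b)(1+b\beta)(1-b^2)} .
$$

Note that $m'\le m$, with equality exactly when $b=\beta$.

For $j\ge0$, set

$$
e_j=-\varrho^jB^jv,\qquad V^*=v,\qquad f_j=V^*+e_j,\qquad r=(I-\gamma L)V^* .
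$$

In particular $f_0=0$. Apply (14) with $g=1$ and with $g=\gamma\psi$, both of which equal one at $1/\beta$. This gives

$$
\langle e_s,e_j\rangle=\langle\gamma Le_s,e_j\rangle=m\varrho^{2j}\qquad\text{for }0\le s<j. \tag{15}
$$

Since $f_s=e_s-e_0$ and $r=-(I-\gamma L)e_0$, we deduce that for $0\le s<j$,

$$
e_j\perp r,\ f_s,\ Lf_s,\qquad\text{and}\qquad\|f_j\|^2=\|V^*\|^2-(m-m')\varrho^{2j}. \tag{16}
$$

**Step 2: A Markov chain.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^{\mathbb Z}$. Identify $h\in\mathbb H$ with the linear function $x\mapsto\sum_i\hat h_ix_i$. This is an isometry into $L^2(\mu)$. Since $\|L\|\le1$, there is a jointly Gaussian pair $(X,X')$ with both marginals $\mu$ and

$$
\mathbb E[h(X)\,h'(X')]=\langle h,Lh'\rangle\qquad\text{for all }h,h'\in\mathbb H .
$$

Take the conditional law of $X'$ given $X$ as the transition kernel.

The operator $P$ is the second quantization of $L$: it acts on the $d$-th Wiener chaos as the restriction of $L^{\otimes d}$ to symmetric tensors [Jan97, Chapter 4]. Each $L^{\otimes d}$ is normal, and its spectrum consists of products of points of $\Omega$. Since $\Omega$ is convex, closed under multiplication and contains $1$, it follows that $W(P)\subseteq\Omega$.

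On $\mathbb H$ we have $P=L$, so $V^*$ is the value function for the reward $r$. We take $\mathcal F=\{f_0,f_1,\dots\}\cup\{V^*\}$ and break ties in this order. This class is compact because $f_j\to V^*$.

**Step 3: One new function per round.** We claim that after $t$ rounds the list is contained in $\{f_0,\dots,f_t\}$. Suppose that this holds after $t-1$ rounds, and let $j\ge t$. By (16), the variable $e_j(X)$ is uncorrelated with every coordinate of $O$. These variables are jointly Gaussian, so $e_j(X)$ is independent of $O$.

If $b=\beta$, then also $\|f_j\|=\|V^*\|$. The centered Gaussian vectors $(f_j(X),O)$ and $(V^*(X),O)$ have the same covariance, and hence the same law. Every query thus takes a single value on $\{f_t,f_{t+1},\dots\}\cup\{V^*\}$. Its first minimizer lies in $\{f_0,\dots,f_t\}$.

If $b<\beta$, consider a square-integrable label $Y$ that is a function of $O$. For $j\ge t$,

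$$
\mathbb E\,(Y-f_j(X))^2=\mathbb E\,(Y-V^*(X))^2-(m-m')\varrho^{2j}.
$$

So $f_t$ is strictly better than $V^*$ and than every later $f_j$. All minimizers lie in $\{f_0,\dots,f_t\}$. This proves the claim in both cases.

**Step 4: The error.** Let $\phi(w)=B(w)^{t+1}/\big(w(1-\beta w)\big)$, so that $\|\phi\|^2=1/(1-\beta^2)$. For $0\le s\le t$, formula (14) with $g=w$ and $h=(1-\beta w)^{-1}$ gives

$$
\langle e_s,\phi\rangle=-\varrho^s\langle wv,B^{t+1-s}h\rangle=-\frac{\varrho^t}{(1+b\beta)(1-\beta^2)} .
$$

The right side does not depend on $s$, so $\phi\perp f_0,\dots,f_t$. By Gaussianity, $\phi(X)$ is independent of $\widehat V(X)$. We may assume that $\widehat V\in L^2(\mu)$, and then $\langle\widehat V,\phi\rangle=0$. Using

$$
\|V^*\|^2=m+m'=\frac{1-b\beta}{(1+b\beta)(1-\beta^2)(1-b^2)},
$$

we conclude that

$$
\frac{\|\widehat V-V^*\|^2}{\|V^*\|^2}\ge\frac{\langle V^*,\phi\rangle^2}{\|\phi\|^2\,\|V^*\|^2}=\frac{1-b^2}{1-b^2\beta^2}\,\varrho^{2t}\ge\frac{\varrho^{2t}}{1+b\beta}\ge\frac{\varrho^{2t}}2 .
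$$

This holds for every realization of the method's randomness, and proves parts (a) and (b).

**Step 5: Proof of part (c).** When $\Omega=[-1,1]$, the operator $L$ is self-adjoint. On $\mathbb H\oplus\mathbb H$, define

$$
\widetilde L=\begin{pmatrix}L&(I-L^2)^{1/2}\\(I-L^2)^{1/2}&-L\end{pmatrix}.
$$

It is self-adjoint and $\widetilde L^2=I$. Place the vectors $e_j$ and $\phi$ in the first summand, and set $r=(I-\gamma\widetilde L)V^*$. Relations (15) hold for $\widetilde L$, and hence so does (16). Steps 2–4 apply unchanged, and the resulting chain has $P^2=I$. ∎

**Known rewards and reversed transitions.** Take $b=\beta$ and keep the vectors $e_j$ from Step 1. Now set $V^*=v/(\beta w)$, with $f_j=V^*+e_j$ and $r=(1-\gamma\psi)V^*$ as before. If $g$ is admissible, then so are $g/(\beta w)$ and $g(1-\gamma\psi)/(\beta w)$. Formula (14) therefore gives, for every admissible $g$ and $0\le s<j$,

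$$
e_j\perp gr,\ gf_s,\qquad\text{and}\qquad\|f_j\|=\|V^*\| .
$$

It also shows that $\phi\perp r,f_0,\dots,f_t$ and $\langle V^*,\phi\rangle=\langle v,\phi\rangle$. Steps 3 and 4 thus apply with $r$ and $f_0$ in the initial list. Since $\|V^*\|=\|v\|/\beta$, the bound loses a factor $\beta$.

For the interval and the disc, the symbol $\psi(1/w)$ of $L^*$ is admissible too. Then $e_j(X')$ is also independent of $O$. The bound therefore extends to criteria that depend on the two laws of $(f(X),O)$ and $(f(X'),O)$, which include two-sided regressions.

### 5.3 Proof of Theorem 3

Let $f^*$ be a nearest point to $V^*$ in $\mathcal F$. Write $\varrho=\varrho_\nu$ and $e_t=f_t-f^*$. Define $u_t$ by the sum in (12), and define $S_t$ from these errors as before. Identity (13) and the bound on $S_0$ remain valid. Moreover,

$$
y_t-f^*=u_t+\Big(\sum_jc_j\Big)(\mathcal Tf^*-f^*),\qquad\|\mathcal Tf^*-f^*\|\le2\|f^*-V^*\| .
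$$

Consider the products $e(X)Z$ with $e\in\mathcal F-f^*$, where $Z$ has one of the forms

$$
f(X)-f^*(X)\qquad\text{or}\qquad r(X)+\gamma f(X')-f^*(X),\qquad f\in\mathcal F .
$$

There are at most $2|\mathcal F|^2$ such products, and $|Z|\le3M$. Put $\epsilon_n^2=M^2\log(2|\mathcal F|/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, the empirical mean of each product is within $C(\|e\|\epsilon_n+\epsilon_n^2)$ of its expectation. We work on this event.

By optimality of $f_t$, the empirical mean of $e_t(X)^2-2e_t(X)\big(Y_t-f^*(X)\big)$ is non-positive. This function is a combination of the products above, with $e=e_t$ and with absolute coefficients summing to at most $3\Lambda$. Hence

$$
\|e_t\|^2-2\langle y_t-f^*,e_t\rangle\le C\Lambda\big(\|e_t\|\epsilon_n+\epsilon_n^2\big).
$$

Young's inequality and $\Lambda\geq1$ then give

$$
\|e_t\|^2-2\langle u_t,e_t\rangle\le\frac\nu2\|e_t\|^2+\Delta,\qquad\Delta:=\frac{C\Lambda^2}{\nu}\big(\epsilon_n^2+\|f^*-V^*\|^2\big).
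$$

Since $k=2/(1-\nu)$, identity (13) yields

$$
S_t-S_{t-1}\le\frac k2\,\varrho^{-2t}\Big(\Delta-\frac\nu2\|e_t\|^2\Big).
$$

Summing, and using $S_t\ge0$ and $k\ge2$, we obtain

$$
\frac\nu2\sum_{s=1}^t\varrho^{-2s}\|e_s\|^2\le\frac{4M^2}{(1-\varrho)^2}+\Delta\sum_{s=1}^t\varrho^{-2s}.
$$

Divide by $\sum_{s=1}^t\varrho^{-2s}\ge\varrho^{-2t}$. Jensen's inequality and the triangle inequality complete the proof. ∎

### 5.4 Proof of Proposition 1

Let $\kappa=\tan\theta$ and $d=(H-1)(1-i\kappa)$. Write $d/(1+d)=\tilde\varrho\,\xi$ with $\tilde\varrho>0$ and $|\xi|=1$. Then

$$
1-\tilde\varrho^{\,2}=\frac{2H-1}{H^2+\kappa^2(H-1)^2}\ge\frac{\cos^2\theta}{H}.
$$

With $f_s=f_0$ for $s<0$, use the targets $y_t=\frac{r}{1-\gamma}+\frac12\sum_{j\geq1}\tilde\varrho^{\,j}K_jf_{t-j}$, where now

$$
K_j=-\operatorname{Re}(\xi^j)\Big(I-\frac{P+P^*}2\Big)-\frac{\operatorname{Im}(\xi^j)}{\kappa}\cdot\frac{P-P^*}2 .
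$$

Since $\sum_{j\geq1}(\tilde\varrho\,\xi)^j=d$, we have $\frac12\sum_j\tilde\varrho^{\,j}K_j=-\frac{\gamma}{1-\gamma}(I-P)$. This operator maps $V^*$ to $V^*-r/(1-\gamma)$. The second identity in (12) therefore holds, with $k=2$ and the factor $\tilde\varrho$.

Let $f$ be a complex unit vector with $\langle Pf,f\rangle=x+iy$. Summing geometric series gives

$$
\Big\langle\Big(I-\sum_jK_j\omega^j\Big)f,f\Big\rangle=\frac{1+x}2+\sum_{\pm}\frac{1-x\pm y/\kappa}{4}\cdot\frac{1+\xi^{\pm1}\omega}{1-\xi^{\pm1}\omega}.
$$

Points of $\Omega_\theta$ satisfy $2|y|\le\kappa(1-x^2-y^2)\le2\kappa(1-x)$. Hence the right side has non-negative real part for $|\omega|<1$. This positivity is all that the proof of Lemma 2 uses. The proof of Theorem 1(a) now applies. ∎

### 5.5 Proofs of the auxiliary lemmas

**Proof of Lemma 1.** We first recall why $\operatorname{Re}G(\zeta,z)\ge0$ for $z\in\Omega$. By convexity, dilation about $z$ by a factor $\sigma\geq1$ maps the complement of $\Omega$ into itself. So

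$$
\varphi_\sigma(w)=\psi^{-1}\big(z+\sigma(\psi(w)-z)\big)
$$

maps $\{|w|>1\}$ into itself and fixes infinity. The Schwarz lemma gives $|\varphi_\sigma(w)|\ge|w|$. Differentiating $\log|\varphi_\sigma(w)|$ at $\sigma=1$ gives $\operatorname{Re}G(1/w,z)\ge0$.

By Herglotz's theorem, an analytic function on the disc with non-negative real part and value one at the origin is a probability mixture of the kernels

$$
G_\xi(\zeta)=\frac{\xi+\zeta}{\xi-\zeta},\qquad|\xi|=1 .
$$

The numerator of (5) is affine in $G$, so it suffices to treat $G=G_\xi$. Consider the rational function

$$
R(\zeta)=\big[(\zeta+b)(\zeta^{-1}+b)-|\xi+b|^2\big]\,G_\xi(\zeta)-b\,(\zeta^{-1}-\zeta).
$$

It has no pole at $\xi$, because the bracket vanishes there. It has no pole at $0$ or at $\infty$, because $G_\xi(0)=1$ and $G_\xi(\infty)=-1$. Hence $R$ is constant.

On the unit circle the bracket is real, while $G_\xi$ and $\zeta^{-1}-\zeta$ are purely imaginary. So the constant is purely imaginary. The numerator of (5) thus has real part $|\xi+b|^2\operatorname{Re}G_\xi(\zeta)\ge0$. ∎

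**Proof of Lemma 2.** Since $N$ is affine in $z$, every complex unit vector $f$ satisfies

$$
\langle N(\omega,P)f,f\rangle=N\big(\omega,\langle Pf,f\rangle\big).
$$

By Lemma 1, this has non-negative real part. Suppose first that $x$ is finitely supported, and let $\hat x(\varphi)=\sum_sx_se^{is\varphi}$. For $0<\sigma<1$,

$$
0\le\operatorname{Re}\int_0^{2\pi}\big\langle N(\sigma e^{i\varphi},P)\,\hat x(\varphi),\hat x(\varphi)\big\rangle\frac{d\varphi}{2\pi}=\sum_s\|x_s\|^2-\sum_{s<s'}\sigma^{s'-s}\langle K_{s'-s}x_s,x_{s'}\rangle .
$$

Letting $\sigma\uparrow1$ gives $\mathcal S(x)\ge0$. Applying this to sequences with two non-zero entries shows that $\|K_j\|\le2$ for all $j$. For a summable sequence, the series defining $\mathcal S(x)$ therefore converges absolutely and is at most $(\sum_s\|x_s\|)^2$. Non-negativity extends to such sequences by truncation. ∎

## 6 Discussion

Under realizability alone, the optimal factor for policy evaluation by supervised fits is $2\beta/(1+\beta^2)$. For reversible chains, the Krylov speed-up exactly compensates for an arbitrary class and leaves the rate of exact value iteration. For general chains, a quadratic dependence on the horizon is unavoidable.

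The lower bound has a definite scope. It concerns single transitions, population criteria, and methods that see the state through fitted functions. It does not cover Monte Carlo regression on long trajectories, or methods that exploit sampling noise to search the class. Nor does it cover losses that couple $f(X)$ with $f(X')$, such as the Dirichlet energy of a reversible chain. The hard instances have Gaussian rewards, which are square-integrable but unbounded.

Several questions remain open. Can the prefactor $2/(1-\varrho)$ in Theorem 1(a) be replaced by a universal constant, as it can for the disc? Can an algorithm attain the optimal factor without being given $\Omega$? Finally, which conditions between realizability and Bellman completeness restore the super-linear convergence observed in [XW22]?
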